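# The Price of Operator-Agnostic Guarantees: A Sharp Variance Law for Multi-Teacher Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flouro and Chadwick [1] define multi-teacher aggregation by five axioms, prove variance reduction for operators that are linear in the teacher weights, and ask for comparable bounds without linearity. We determine, up to logarithmic factors, the best bound the axioms allow in a model of independent, unbiased teachers with clipped noise. With $K$ teachers, $V$ tokens and weights $w$, the largest variance of a conforming operator, relative to a single teacher, is
$$\min\Big\{1,\ \sum_k w_k^2+\Big(\frac{V}{K^2}\Big)^{2/3}\Big\}.$$
The lower bound is attained by an explicit operator that is quadratic in the weights and symmetric in the teachers. The upper bound covers every conforming operator and needs no smoothness beyond continuity. Thus the axioms begin to force variance reduction at about $\sqrt V$ teachers, and they force the classical rate $1/K$ only at about $V^2$ teachers.

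**Index Terms:** Knowledge Distillation, Opinion Pooling, Weight Monotonicity, Variance Reduction, Lower Bounds

### Why This Bound Is Needed

A guarantee for a class of operators is only as strong as the worst member of the class. Analyses of particular formulas cannot identify that member. This paper constructs an essentially worst operator for the axioms of [1] and proves that no operator is substantially worse.

## I. Introduction

Averaging independent teachers multiplies their variance by $\sum_k w_k^2$. In [1] this is proved under an additional linearity hypothesis, Assumption L, and the extension to non-linear operators is posed as an open problem.

We ask the corresponding extremal question: *how much variance reduction follows from the axioms alone?*

### A. Motivation: Monotonicity Against Normalization

Weight monotonicity is a weak condition on one token, since means and quantiles alike respect it. Normalization couples the tokens. A non-linear response on one token must be cancelled on others, each of which ranks the teachers differently. Cancellation imposes about $K^2$ constraints, one for each pair of teachers, and there are $V$ tokens with which to meet them. This explains the ratio $V/K^2$.

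### B. Related Work

Aczél and Wagner [2] and McConway [3] characterize the linear pool by requiring an outcome's pooled probability to depend only on the probabilities assigned to that outcome. Dietrich and List [4] extend this to general agendas. Those results are exact and compare different profiles of opinions. Our upper bound is quantitative and varies only the weights, at one random profile.

Razafindralambo et al. [5] determine which normalized power means always satisfy a log-loss guarantee. The follow-on paper [6] axiomatizes the choice of weights. We know of no earlier variance bound, upper or lower, for the whole axiom class beyond what the linear pool and boundedness give.

Several techniques below are borrowed. The construction uses Gross's golfing scheme [7]. The staircase estimates are in the tradition of [8], [9] and use the first-moment bound for monotone subsequences [10]. Handling maxima of linear forms through sup-norm covers follows [11].

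### C. Approach

For the lower bound, we add small non-linear responses that nearly cancel across tokens, and absorb the remainder in the gaps between the teachers' probabilities. For the upper bound, we show that dividing one teacher's weight between two random teachers barely changes the expected output. We then divide repeatedly.

### D. Contributions

1. A conforming quadratic operator with large variance (Theorem III.2).
2. A matching bound on the mean squared error of every conforming operator (Theorem IV.6).
3. The resulting variance law for every weight vector (Theorem V.1).

## II. Axiomatic Framework and Teacher Model

### A. Setup and Notation

Let $K\ge2$, $V\ge3$ and $\Lambda=\log(KV)$. Weights $w$ lie in the simplex with vertices $e_1,\dots,e_K$ and center $u$, and $\|w\|^2=\sum_kw_k^2$.

**Definition II.1 (Clipped Transfer Noise).** Fix a law on $[0,1]$ with mass at least $\kappa>0$ at each endpoint and a density in $[\kappa,1/\kappa]$ on $(0,1)$. A clipped Gaussian is an example. Draw $Z_{ki}$ independently from this law, for $k\le K$ and $i\in\mathbb Z/V$. Given a positive distribution $\bar p$ and $0<\theta<\min_i\bar p(i)$, put
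$$X_{ki}=Z_{ki}-Z_{k,i+1},\qquad p^{(k)}(i)=\bar p(i)+\theta X_{ki}.$$

Each teacher thus moves independent amounts of mass between neighboring tokens. The distribution function $F$ of $X_{ki}$ describes a symmetric law with atoms of mass at least $\kappa^2$ at $-1,0,1$ and a density in $[\kappa^2,2/\kappa]$ elsewhere in $[-1,1]$.

For an operator $G$ with output $q_w$, write
$$g_i(w)=\frac{q_w(i)-\bar p(i)}{\theta},\qquad \|y\|_V^2=\frac1V\sum_i y_i^2 .$$
In these units a single teacher has variance of order one.

Constants $c,C>0$ depend only on $\kappa$. The symbol $\lesssim$ hides $C$ times an absolute power of $\Lambda$. "With high probability" (w.h.p.) means with failure probability at most $(KV)^{-A}$, for an absolute constant $A$ as large as needed. Union bounds over polynomially many such events are implicit.

### B. The Five Axioms

An operator is *conforming* if it satisfies the axioms of [1].

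**Axiom 1.** The output is a probability distribution.

**Axiom 2.** Strictly positive teachers give a strictly positive output.

**Axiom 3.** If tempered teacher $k$ gives token $i$ more probability than tempered teacher $l$, a sufficiently small transfer of weight from $l$ to $k$ strictly increases $q(i)$.

**Axiom 4.** The operator is jointly continuous.

**Axiom 5.** A teacher's contribution is unchanged at temperature $1$, tends to uniform at high temperature, and concentrates on its mode at low temperature.

The word "contribution" is not defined in [1]. We take it to be the output at $w=e_k$, equal to the tempered distribution of teacher $k$. Some such anchoring is necessary, since otherwise any continuous distribution-valued function of the profile could be mixed into the output. We set all temperatures to $1$. Our constructions extend to other temperatures by tempering their inputs.

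**Lemma II.2 (Stochastic Dominance).** Let $F_{w,i}(x)=\sum_kw_k\mathbf 1[X_{ki}\le x]$. For a conforming operator, $F_{w,i}\ge F_{w',i}$ implies $g_i(w)\le g_i(w')$. Also $\sum_ig_i=0$, $g_i(e_k)=X_{ki}$ and $|g_i|\le1$.

*Proof.* Along a transfer from $l$ to $k$ with $X_{ki}>X_{li}$, the function $g_i$ is continuous and locally increasing to the right, hence nondecreasing. If $X_{ki}=X_{li}$, perturb $p^{(k)}$ and use Axiom 4. The monotone coupling takes $w$ to $w'$ by finitely many such transfers. Comparison with the extreme teachers gives $|g_i|\le1$. The identities are Axioms 1 and 5. ∎

**Example II.3 (The Geometric Pool Does Not Conform).** For teachers $(0.5,0.49,0.01)$ and $(0.4,0.01,0.59)$, the normalized geometric mean gives the first token probability about $0.75$. Moving all weight to the first teacher lowers this to $0.5$. So this pool, although listed as conforming in [1], violates Axiom 3. Non-linear examples must be built differently.

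## III. Existence of High-Variance Conforming Operators

For an arbitrary profile, continue to write $X_{ki}=(p^{(k)}(i)-\bar p(i))/\theta$.

**Lemma III.1 (Quadratic Operators).** Let $B_1,\dots,B_V$ be symmetric $K\times K$ matrices with zero diagonal that depend continuously on the profile. Suppose $\sum_iB_i=0$ and
$$|B_i(k,l)-B_i(k',l)|\le\tfrac14|X_{ki}-X_{k'i}|.\tag{1}$$
Then $g_i(w)=\sum_kw_kX_{ki}+w^\top B_iw$ defines a conforming operator.

*Proof.* Normalization, continuity and the vertex values are immediate. If $X_{ki}\ge X_{k'i}$, the derivative of $g_i$ along $e_k-e_{k'}$ is at least $\frac12(X_{ki}-X_{k'i})$. This gives Axiom 3, and also $q(i)\ge\min_kp^{(k)}(i)$. ∎

**Theorem III.2 (Variance Lower Bound).** There are constants $C_0,C_1$ with the following property. Suppose $V\ge C_0\Lambda^6\sqrt K$, and put $m=\lceil C_1\Lambda(K^2/V)^{1/3}\rceil$. Some conforming quadratic operator, symmetric in the teachers, satisfies
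$$\frac1V\sum_i\operatorname{Var}g_i(w)\ge\frac{c}{m^2}\qquad\text{whenever }\|w\|^2\le\tfrac12 .$$

*Proof.* Choose $C_1$ large and then $C_0$ large. The hypothesis gives
$$m\le K,\qquad V/m\ge C_2\Lambda^6,\qquad mV\ge C_2\Lambda^5K,\tag{2}$$
with $C_2$ as large as we wish.

*Step 1: Kernels.* Cut $(0,1)$ into $3m$ equal intervals. Let $\chi_s:\mathbb R\to[0,1]$ be the tent of height one supported on the $s$-th interval. For $z\in\mathbb R^{3m}$ define
$$h_z(x)=\sum_sz_s\chi_s(x),\qquad r_z(x,y)=\sum_sz_s\min\{\chi_s(x),\chi_s(y)\},$$
$$b_z(x,y)=\sum_sz_s|\chi_s(x)-\chi_s(y)|=h_z(x)+h_z(y)-2r_z(x,y).$$
The kernel $b_z$ vanishes on the diagonal and is $6m\|z\|_\infty$-Lipschitz in each argument.

Group the intervals into $m$ triples, and let $X,X'$ be independent with law $F$. Two homogeneous equations in three unknowns have a nonzero solution. So there is a vector $\xi_a$ supported on triple $a$ with
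$$\|\xi_a\|_\infty=1,\qquad \mathbb Eh_{\xi_a}(X)=0,\qquad\mathbb Er_{\xi_a}(X,X')=0.$$
Put $\psi_a=h_{\xi_a}$ and $v=\sum_a\mathbb E\psi_a(X)^2\in[c,1]$.

*Step 2: Cancelling the additive parts.* The $\lfloor V/2\rfloor$ tokens $2,4,\dots$ have independent noise. Call a third of them $P_0$, rounding down. Give each $i\in P_0$ its own partner $i'$ in another third. From the rest, take $L=\lceil\log_2K\rceil$ disjoint groups $P_1,\dots,P_L$ of a common size $N\ge cV/\Lambda$.

For $i\in P_0$, let $\sigma_i$ be $K^{-1/2}\sum_kX_{ki'}$ clipped to $[-1,1]$, and set $z_i=\sigma_i\mathbf 1$. Symmetry gives $\mathbb E\sigma_i=0$, and Paley–Zygmund gives $\mathbb E\sigma_i^2\ge c$. Define recursively
$$y^t_k=\sum_{i\in P_0\cup\dots\cup P_t}h_{z_i}(X_{ki}),\qquad z_i=-\frac1{Nv}\sum_a\sum_ky_k^{t-1}\psi_a(X_{ki})\,\xi_a\quad(i\in P_t,\ t\ge1).\tag{3}$$
All other tokens have $z_i=0$.

We claim that w.h.p. $\|y^t\|_\infty\le H_t:=2^{-t}H_0$, where $H_0=C\sqrt{V\Lambda}$. For $t=0$ this is Hoeffding's inequality. For the inductive step, condition on the earlier groups and the partners. Bernstein's inequality and (2) give, w.h.p.,
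$$\|z_i\|_\infty\le\bar z:=\frac{CH_{t-1}\Lambda\sqrt{K/m}}N\le1\qquad(i\in P_t).$$
The same holds if one or two teachers are omitted from the sum defining $z_i$.

In $y_k^t-y_k^{t-1}$, the terms of (3) belonging to teacher $k$ contribute
$$-y_k^{t-1}\cdot\frac1{Nv}\sum_{i\in P_t}\sum_a\psi_a(X_{ki})^2 .$$
By Hoeffding's inequality this is w.h.p. within $H_{t-1}/4$ of $-y_k^{t-1}$. Given the other teachers, the remaining contributions are independent over $i$, centered, and bounded by $\bar z$. Their sum is w.h.p. at most
$$C\bar z\sqrt{N\Lambda}\le CH_{t-1}\Lambda^2\sqrt{K/(mV)}\le H_{t-1}/4$$
in absolute value. This proves the claim.

*Step 3: The remaining defect.* Fix $k\ne l$. We claim that w.h.p. each group satisfies
$$\Big|\sum_{i\in P_t}r_{z_i}(X_{ki},X_{li})\Big|\le C\sqrt{V\Lambda/m}.$$
A summand vanishes unless $X_{ki}$ and $X_{li}$ share one of the $3m$ intervals, which has probability at most $C/m$. For $t=0$ the summands are independent, centered and bounded by one, so Bernstein's inequality applies.

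For $t\ge1$, omit teachers $k,l$ from $z_i$, and condition on the earlier groups, the partners and the other teachers. The summands are centered by the choice of $\xi_a$, so the same bound applies. Restoring the two teachers changes each $z_i$ by at most $CH_0/N$ in sup norm. W.h.p. this affects at most $CN/m$ summands, which proves the claim.

Consequently $\Delta(k,l):=m^{-1}\sum_ib_{z_i}(X_{ki},X_{li})$ satisfies, w.h.p.,
$$|\Delta(k,l)|\le \frac{C\sqrt{V\Lambda}}K+\frac{C\Lambda^{3/2}\sqrt V}{m^{3/2}}\le\varepsilon_0\frac VK,\tag{4}$$
where $\varepsilon_0$ can be made arbitrarily small through $C_1,C_0$.

*Step 4: Exact normalization.* Define
$$d_{ki}=\min_{k'\ne k}|X_{ki}-X_{k'i}|,\qquad\gamma_i(k,l)=\min\{d_{ki},d_{li}\},\qquad\Gamma=\sum_i\gamma_i .$$
With probability at least $c$, we have $X_{ki}\in[\frac15,\frac25]$, $X_{li}\in[\frac35,\frac45]$, and no other teacher within $c/K$ of either value. Chernoff's bound over the independent tokens gives $\Gamma(k,l)\ge\Gamma_0:=cV/K$ w.h.p. Take $\varepsilon_0$ small enough that (4) implies $|\Delta|\le\Gamma_0$.

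For every profile, set
$$\lambda=\min\Big\{1,\ \frac1{\max_i\|z_i\|_\infty},\ \frac{\Gamma_0}{\max|\Delta|},\ \frac{\min_{k\ne l}\Gamma(k,l)}{\Gamma_0}\Big\},$$
$$B_i(k,l)=\frac{\lambda^2}{32}\Big(\frac{b_{z_i}(X_{ki},X_{li})}m-\Delta(k,l)\frac{\gamma_i(k,l)}{\Gamma(k,l)}\Big)\qquad(k\ne l).$$
The diagonal is zero, and $B_i=0$ when $\lambda=0$. These matrices sum to zero and treat the teachers symmetrically. They are continuous because $0\le\gamma_i/\Gamma\le1$.

After multiplication by $\lambda^2$, the first term in parentheses is $6$-Lipschitz in $X_{ki}$. The second has absolute value at most $d_{ki}$, because $\lambda^2|\Delta|\le\Gamma$. Hence (1) holds with constant $(6+2)/32$, and the operator conforms on all profiles.

*Step 5: Variance.* W.h.p. $\lambda=1$, and then for $i\in P_0$,
$$\Big|g_i(w)-\sum_kw_kX_{ki}-\frac{\sigma_iY_i}{32m}\Big|\le C\varepsilon_0\sum_kw_kd_{ki},\qquad Y_i=\sum_{k\ne l}w_kw_lb_{\mathbf 1}(X_{ki},X_{li}).$$
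Here $\mathbb EY_i\ge c(1-\|w\|^2)$. Also $\sum_kd_{ki}\le4$, so $\mathbb Ed_{ki}\le4/K\le4/m$. Since $\sigma_i$ is centered and independent of token $i$,
$$\operatorname{Cov}(g_i(w),\sigma_i)\ge \frac cm-\frac{C\varepsilon_0}m-\frac{C}{(KV)^{2}}\ge\frac c{2m}.$$
Cauchy–Schwarz and $|P_0|\ge cV$ finish the proof. ∎

**Remark III.3 (Other Noise Models).** This proof uses neither the atoms nor the cycle. It applies to any i.i.d. zero-sum noise vectors in $[-1,1]^V$ with at least $V/3$ i.i.d. symmetric coordinates whose density on $(0,1)$ is bounded above and below.

## IV. Theoretical Guarantees for Every Conforming Operator

Since $|g_i|\le1$, we may assume throughout this section that $V\le K^2$ and that $K$ exceeds a large constant. Put
$$\eta=K^{-1/2}+(V/K^2)^{1/3},\qquad m=\big\lfloor\min\{\sqrt K,(K^2/V)^{1/3}\}\big\rfloor .$$
Then $1/m\le2\eta$ and $\sqrt{Vm}/K\le\eta$.

We use three standard results.

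- **Matrix Chernoff** [12]. Independent positive semidefinite $d\times d$ matrices with $\|Y_i\|\le B$ satisfy $\mathbb E\|\sum Y_i\|\le C(\|\sum\mathbb EY_i\|+B\log 2d)$.
- **Dual Sudakov** [13]. For a seminorm $\|\cdot\|_*$ and a standard Gaussian vector $\mathbf g$, the Euclidean unit ball has a $t$-net in $\|\cdot\|_*$ of logarithmic size at most $C(\mathbb E\|\mathbf g\|_*)^2/t^2$.
- **Dudley's bound, with Kahane's inequality** [13]. Let $0\in T\subset[-B,B]^n$ have sup-norm covering numbers $\mathcal N(t)$. For random signs $\epsilon_j$ and $0<t_0\le B$,
$$\Big\|\sup_{y\in T}\big|\textstyle\sum_j\epsilon_jy_j\big|\Big\|_{L^2}\le C\Big(nt_0+\sqrt n\displaystyle\int_{t_0}^B\sqrt{\log2\mathcal N(t)}\,dt\Big).$$

### A. Staircase Bounds

Given the noise, draw $U_{kj}$ independently and uniformly from $[F(X_{kj}-),F(X_{kj})]$. Then $U_{kj}$ is uniform on $[0,1]$, and $X_{kj}$ is almost surely a nondecreasing function of it.

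Cut $[0,1]$ into $2^r$ equal intervals, where $K^7\le2^r<2K^7$. A *staircase* is an upward-closed set of squares in the resulting grid on $[0,1]^2$. All dyadic intervals below have length at least $2^{-r}$. For a dyadic square of side $h$, put $\bar h=\max\{h,1/K\}$.

Fix disjoint sets $\mathcal A,\mathcal B$ of $n=\lfloor K/2\rfloor$ teachers each. For a matrix $S$ on $\mathcal A\times\mathcal B$, define
$$S^j(\Omega)=\sum_{k,l}S(k,l)\,\mathbf 1[(U_{kj},U_{lj})\in\Omega],\qquad N_j(S)=\max_{\text{staircases }\Omega}|S^j(\Omega)|.$$

**Lemma IV.1 (Staircase Discrepancy).**

1. Always, $N_j(S)\le C\Lambda\max_Q|S^j(Q)|/\bar h$, the maximum being over dyadic squares.
2. If $S$ is fixed and has zero row and column sums, then $\mathbb EN_j(S)\le C\Lambda^3\|S\|_F$.

*Proof.* (1) Decompose $\Omega$ into maximal dyadic squares, and discard those containing no data pair. Each remaining proper square has a parent that meets both $\Omega$ and its complement. Among parents of one size, none lies strictly above and to the right of another. In the subgrid of occupied rows and columns there is therefore at most one per diagonal. So at most $C/\bar h$ squares of side $h$ remain. Sum over the $r+1$ sizes.

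(2) In grid coordinates, write $\Omega=\{(x,y):y\ge t(x)\}$ with $t$ nonincreasing. For a dyadic interval $I$ with parent $\hat I$, put $J(I)=[t(\min I),t(\min\hat I))$. For the root, put $J=[t(1),2^r]$. The rectangles $I\times J(I)$ partition $\Omega$.

Left children give empty rectangles. At each level the nonempty ones form a *chain*, meaning that each lies strictly below and to the right of the previous one. Split each $J(I)$ into dyadic intervals, at most two of each length. This expresses $\Omega$ as at most $2(r+1)^2$ chains, each made of dyadic rectangles of one shape.

Fix a shape and let $H(I,I')=S^j(I\times I')$. The zero sums let us center both indicators, so $\mathbb EH(I,I')^2\le|I||I'|\|S\|_F^2$. Thus $\mathbb E\|H\|_F^2\le\|S\|_F^2$.

The law of $H$ is invariant under row and column permutations, so we may fix $H$ and permute it at random. Suppose $\nu(t)$ entries exceed $t$ in absolute value. They contain a chain of length $\ell$ with probability at most
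$$\binom{\nu(t)}{\ell}\frac1{\ell!}\le\Big(\frac{e^2\nu(t)}{\ell^2}\Big)^\ell .$$
Their longest chain therefore has expected length at most $C\sqrt{\nu(t)}$. Let $H_1^*\ge H_2^*\ge\cdots$ be the absolute entries. The expected largest absolute sum along a chain is at most
$$C\int_0^\infty\sqrt{\nu(t)}\,dt\le C\sum_s\frac{H_s^*}{\sqrt s}\le C\sqrt\Lambda\,\|H\|_F .$$
Sum over shapes. ∎

### B. Test Matrices

We now build matrices that detect one token and are nearly invisible to the others.

Partition $[-1,1]$ into *cells*: the points $-1,0,1$ and $2m$ intervals of length $1/m$. Let $\pi_a$ be the $F$-mass of cell $a$, and let $\delta_\pm$ be the unit vectors of the cells $\{\pm1\}$. Let $D$ be any one of
$$\operatorname{diag}(\pi)-\pi\pi^\top,\qquad(\pi-\delta_-)(\delta_+-\delta_-)^\top,\qquad(\delta_+-\delta_-)(\delta_+-\delta_-)^\top.\tag{5}$$
Its rows and columns sum to zero. Row $a$ and column $a$ have absolute sums at most $C\pi_a$.

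Fix a token $i$. For a positive cell $a$, define
$$\alpha_a=\operatorname{Unif}\{k\in\mathcal A:Z_{ki}=1,\ X_{ki}\in a\}-\operatorname{Unif}\{k\in\mathcal A:Z_{ki}=1,\ X_{ki}=0\}.$$
For a negative cell, use $Z_{ki}=0$ in both sets. Define $\beta_a$ on $\mathcal B$ in the same way, using $Z_{k,i+1}=0$ for positive cells and $Z_{k,i+1}=1$ for negative cells. For the zero cell, put $\alpha_a=\beta_a=0$. Set
$$S_i=\sum_{a,a'}D_{aa'}\,\alpha_a\beta_{a'}^\top .$$

A set belonging to cell $a$ has expected size at least $cK\pi_a\ge c\sqrt K$. If any of the sets has less than half its expected size, set $S_i=0$ instead. W.h.p. this happens for no token.

Otherwise $|\alpha_a(k)|\le Cm/K$ and $\sum_a\pi_a|\alpha_a(k)|\le C/K$, and likewise for $\beta$. In either case,
$$\sum_l|S_i(k,l)|,\ \sum_k|S_i(k,l)|\le\frac CK,\qquad\max_{k,l}|S_i(k,l)|,\ \|S_i\|_F^2\le\frac{Cm}{K^2}.\tag{6}$$

The matrix $S_i$ depends only on columns $i,i+1$ of $Z$. It has zero row and column sums, and its law is invariant under separate permutations of $\mathcal A$ and $\mathcal B$. Its second-moment operator is therefore a multiple of the projection onto the $(n-1)^2$-dimensional space of matrices with zero sums. Hence, for fixed $H$,
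$$\mathbb E\langle S_i,H\rangle^2\le CmK^{-4}\|H\|_F^2.\tag{7}$$

**Lemma IV.2 (One Other Token).** W.h.p., $|S_i^j(Q)|\le C\Lambda^2\bar h/\sqrt K$ for all $j\ne i$ and all dyadic squares $Q$.

*Proof.* W.h.p. every dyadic interval of length $h$ contains at most $C\Lambda K\bar h$ of the points $U_{1j},\dots,U_{Kj}$. Call this the *counting bound*.

Let $Q=I\times I'$, and first suppose $j\ne i+1$. Condition on columns $i,i+1$ of $Z$ and on all variables of the teachers in $\mathcal B$. Then
$$S_i^j(Q)=\sum_{k\in\mathcal A}y_k\mathbf 1[U_{kj}\in I],\qquad y_k=\sum_{l:\,U_{lj}\in I'}S_i(k,l).$$
The indicators are independent. Token $j$ does not involve column $i+1$, so their means depend only on $Z_{ki}$. These means are at most $h/\kappa$ when $Z_{ki}\in\{0,1\}$.

The vector $y$ is supported on such teachers, and it sums to zero on each of the two classes. So the sum is centered. By (6) and the counting bound on $\mathcal B$,
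$$\sum_k|y_k|\le C\Lambda\bar h,\qquad|y_k|\le C\min\{1/K,\ \Lambda\bar hm/K\}.$$
The variance is at most $C\Lambda\bar h^2/K$. Since $m\le\sqrt K$, each term is at most $C\Lambda\bar h/\sqrt K$. Apply Bernstein's inequality.

If $j=i+1$, token $j$ does not involve column $i$, because $V\ge3$. Exchange the roles of $\mathcal A$ and $\mathcal B$. ∎

**Lemma IV.3 (All Distant Tokens).** The variable
$$W=\sup_{\|z\|_2\le1}\sum_jN_j\Big(\sum_{i\notin\{j-1,j,j+1\}}z_iS_i\Big)$$
satisfies $\|W\|_{L^2}\lesssim\sqrt V\,\eta$.

*Proof.* Color the columns of $Z$ red or blue at random. Let $I$ be the set of tokens with both columns red, and $J$ the set with both blue. A pair $(i,j)$ lies in $I\times J$ with probability $1/16$ if it occurs in $W$, and with probability zero otherwise. Use convexity, and then split $I$ and $J$ by a proper three-coloring of the cycle. It suffices to bound
$$\sup_{\|z\|_2\le1}\sum_{j\in J}N_j(S_z),\qquad S_z=\sum_{i\in I}z_iS_i,$$
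when the tokens of $I\cup J$ use pairwise disjoint columns. The matrices $S_i$ and the vectors $U_{\cdot j}$ are then mutually independent.

*Conditional mean.* Apply matrix Chernoff to $S_i\otimes S_i$. By (6), (7) and $V\le K^2$,
$$\mathbb E\sup_z\|S_z\|_F^2\le C\Lambda m/K^2.$$
By Lemma IV.1(2), the supremum of the conditional mean given $(S_i)$ has $L^2$ norm $\lesssim V\sqrt m/K\le\sqrt V\eta$.

*Fluctuations.* Put $v_{jQ}=(S_i^j(Q)/\bar h)_{i\in I}$ and $\varrho=\max_{j,Q}\|v_{jQ}\|_2$. Condition on a vector $U_{\cdot j}$ satisfying the counting bound. The squared coordinates of $v_{jQ}$ are independent, and by (7) their means sum to at most $C\Lambda^2Vm/K^2$.

Truncate each at $C\Lambda^4/K$. By Lemma IV.2, w.h.p. this changes nothing. Chernoff's bound then gives $\varrho^2\lesssim Vm/K^2+1/K$ w.h.p. Since always $\varrho\le CK^2$, we obtain $\|\varrho\|_{L^2}\lesssim\eta$.

Let $\|z\|_*=\max_{j,Q}|\langle z,v_{jQ}\rangle|$, so that $\mathbb E_{\mathbf g}\|\mathbf g\|_*\le C\sqrt\Lambda\varrho$. Lemma IV.1(1) gives
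$$|N_j(S_z)-N_j(S_{z'})|\le C\Lambda\|z-z'\|_* .$$
Put $B=C\Lambda^{3/2}\varrho$. The set $T=\{(N_j(S_z))_{j\in J}:\|z\|_2\le1\}$ lies in $[-B,B]^J$, and dual Sudakov gives $\log\mathcal N(t)\le B^2/t^2$. Dudley's bound with $t_0=B/\sqrt V$ bounds its Rademacher supremum by $C\sqrt VB\Lambda$. Symmetrization over $j$, conditional on $(S_i)$, now bounds the supremum of the centered sum by $\lesssim\sqrt V\eta$ in $L^2$. ∎

### C. Approximate Additivity

Call $K\times K$ matrices $M_1,\dots,M_V$ *$\omega$-admissible* if they satisfy three conditions:

- $\sum_iM_i=0$;
- $\max M_i-\min M_i\le\omega$ for each $i$;
- $M_i(k,l)\le M_i(k',l')$ whenever $X_{ki}\le X_{k'i}$ and $X_{li}\le X_{l'i}$.

In an expression for token $i$, the index $\pm$ denotes any teacher with $X_{ki}=\pm1$. The symbol $\mathbb E_k$ denotes the uniform average over teachers.

Let $\mathcal E$ be the event that Lemma IV.2 holds and no test matrix was reset to zero, for all three choices of $D$, and that for every token $i$:

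- $\|F_{u,i}-F\|_\infty\le C\sqrt{\Lambda/K}$;
- the $U_{ki}$ lie in distinct grid intervals.

Then $\Pr(\mathcal E)\ge1-K^{-2}$. On $\mathcal E$, every token has at least $\kappa^2K/2$ teachers of each type $\pm$.

**Proposition IV.4 (Monotone Summands Are Nearly Additive).** There is a random variable $\varepsilon$ with $\|\varepsilon\|_{L^2}\lesssim\eta$ and the following property. On $\mathcal E$, for every $\omega$-admissible family, each of the vectors with coordinates

- (a) $\mathbb E_kM_i(k,k)-\mathbb E_{k,l}M_i(k,l)$,
- (b) $\mathbb E_k[M_i(k,+)-M_i(k,-)]-[M_i(-,+)-M_i(-,-)]$,
- (c) $[M_i(+,+)-M_i(+,-)]-[M_i(-,+)-M_i(-,-)]$

has $\|\cdot\|_V$-norm at most $\varepsilon\omega$.

*Proof.* Use the three matrices (5) in turn. The upper level sets of $M_j$ are traces of staircases, so $|\langle S,M_j\rangle|\le\omega N_j(S)$ whenever the entries of $S$ sum to zero. Now
$$\langle S_i,M_i\rangle=-\sum_{j\ne i}\langle S_i,M_j\rangle .$$
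By Lemmas IV.1(1) and IV.2, the terms $j=i\pm1$ are at most $C\omega\Lambda^3/\sqrt K$. By duality, the remaining terms form a vector of Euclidean norm at most $\omega W$.

It remains to identify the left side. Regard $M_i$ as a monotone function on $[-1,1]^2$ by rounding each argument down to an observed value. Under $k\mapsto X_{ki}$, the vectors $\alpha_a$ and $\beta_a$ become probability measures $\mu_a$ and $\mu'_a$ on cell $a$, each minus the point mass at $0$. The zero sums of $D$ remove those point masses:
$$\langle S_i,M_i\rangle=\sum_{a,a'}D_{aa'}\iint M_i\,d\mu_a\,d\mu'_{a'} .$$

The distribution functions of $\mu=\sum_a\pi_a\mu_a$ and $\mu'=\sum_a\pi_a\mu_a'$ are within $C(1/m+\sqrt{\Lambda/K})$ of $F_{u,i}$. Replacing either measure by the empirical law changes the integral of a monotone function by at most this distance times its oscillation.

For the diagonal term in (a), we also replace $\iint M_i\,d\mu_ad\mu_a'$ by $\int M_i(x,x)\,d\mu_a$. This is exact for point cells. On an interval cell, the error is at most the increase of $M_i(x,x)$ across it. These increases sum to at most $\omega$, and each has weight at most $C/m$.

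So $\langle S_i,M_i\rangle$ equals (a), (b) or (c) up to $C\omega\sqrt\Lambda\,\eta$. Take $\varepsilon$ to be $C\Lambda^3\eta$ plus the sum of the three variables $W/\sqrt V$. ∎

### D. Variance Reduction via Weight Splitting

Spreading the weight over $K$ teachers takes about $K$ splits, and paying $\varepsilon$ for each would be too much. Keeping a few large weights of random size makes the small splits cheap.

**Lemma IV.5 (Fragmentation).** There are deterministic numbers $s_a\in(0,1/K]$ summing to one with the following property. Let $\zeta=\sum_as_ae_{k_a}$, with the $k_a$ independent and uniform. On $\mathcal E$, for every conforming operator, every $\gamma\in(0,1]$ and every vector $\nu\ge0$ of mass $1-\gamma$,
$$\|\mathbb E_\zeta\, g(\nu+\gamma\zeta)-\mathbb E_k\,g(\nu+\gamma e_k)\|_V\le C\Lambda^3\varepsilon .$$

*Proof.* Call a mass placed on an independent uniform teacher a *piece*. Consider splitting a piece of mass $s'+s''$ into two pieces, and let $\nu'$ be the rest of the weight. By Lemma II.2,
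$$M_i(k,l)=\mathbb E_{\nu',s',s''}\,g_i(\nu'+s'e_k+s''e_l)$$
is $\omega$-admissible with $\omega=\max_i[M_i(+,+)-M_i(-,-)]\le2$. By Proposition IV.4(a), the split changes the expected output by at most $\varepsilon\omega$ in $\|\cdot\|_V$. The same bound applies to merging two pieces.

Let $d=\lceil\log_2K\rceil$ and $L=\lceil C\log K\rceil$. One *stage* processes an active piece of mass $\gamma'$ as follows.

1. Split it into one piece of mass $\gamma'/2$ and $L$ pairs of pieces with masses $(\tau_a,b-\tau_a)$. Here $b=\gamma'/(2L)$, and the $\tau_a$ are independent and uniform on $[0,b]$.
2. Halve the piece of mass $\gamma'/2$ recursively, to depth $d$.
3. Merge the $L$ pairs into a new active piece of mass $\gamma'/2$.

Steps 1 and 3 cost at most $CL\varepsilon$.

In step 2, consider splitting a piece of mass $s$, and fix a token $i$. With probability at least $1-1/K$, some pair sits on teachers of types $(+,-)$. Condition on everything in the rest of the weight except the variable $\tau$ of the first such pair. Let $f(\tau)$ be the value of $g_i$ when the mass $s$ is placed on $-$.

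By Lemma II.2, placing it on $+$ gives $f(\tau+s)$ whenever $\tau+s\le b$. Since $|f|\le1$, integration over $\tau$ bounds the expected difference by $4s/b$. Hence $\omega\le4s/b+2/K$.

The masses at each depth sum to $Lb$, and step 2 has fewer than $2K$ splits. It therefore costs at most $(4Ld+4)\varepsilon$. Starting from mass $\gamma$, after $d$ stages every piece has deterministic mass at most $\gamma/K$. ∎

**Theorem IV.6 (Operator-Agnostic Variance Reduction).** For every fixed $w$ and every conforming operator,
$$\mathbb E\|g(w)\|_V^2\lesssim\|w\|^2+(V/K^2)^{2/3}.$$

*Proof.* Put $\rho=C\sqrt\Lambda\,\|w\|$, and recall that $\|w\|^2\ge1/K$. We may assume $\rho\le\kappa^2/16$, since otherwise $|g_i|\le1$ suffices. Hoeffding's inequality at $O(K)$ quantiles gives $\|F_{w,i}-F\|_\infty\le\rho$ for all $i$, w.h.p. Work on the intersection of this event with $\mathcal E$. Since $\sum_as_a^2\le1/K$, each $i$ also has $\|F_{\zeta,i}-F\|_\infty\le\rho$ with probability at least $1-1/K$ over $\zeta$.

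We use the following observation twice.

(∗) Suppose $\|y(k)\|_V\le t$ for every teacher $k$, and $y_i(k)$ depends on $k$ only through $X_{ki}$. Then the vectors $(y_i(\pm))_i$ have norm at most $Ct$.

This follows by averaging $\|y(k)\|_V^2$ over $k$, since both types have frequency at least $\kappa^2/2$.

Choose a power of two $\beta\in[4\rho/\kappa^2,8\rho/\kappa^2]$. When $\|F_{\zeta,i}-F\|_\infty\le\rho$, both $F_{\zeta,i}$ and $1-F_{\zeta,i}$ are at least $\kappa^2/2$ on $[-1,1)$. On that interval,
$$(1-\beta)F_{\zeta,i}\le F_{w,i}\le\beta+(1-\beta)F_{\zeta,i}.$$
By Lemma II.2, $g_i(w)$ lies between the two numbers $\mathbb E_\zeta\, g_i((1-\beta)\zeta+\beta e_\pm)$, up to $2/K$. By Lemma IV.5 and (∗), we may replace these numbers by
$$G_i^\pm=\mathbb E_k\,g_i((1-\beta)e_k+\beta e_\pm)$$
at a cost of $C\Lambda^3\varepsilon$ in norm.

The interval $[G_i^-,G_i^+]$ contains $\mathbb E_k\,g_i(e_k)=\mathbb E_kX_{ki}$, whose absolute value is at most $C\rho$. Therefore
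$$\|g(w)\|_V\le C\rho+C\Lambda^3\varepsilon+\|G^+-G^-\|_V .$$

To bound the last term, put $\phi_i(t)=g_i((1-t)e_-+te_+)+1$, so that $\phi_i(0)=0$ and $\phi_i(1)=2$. Proposition IV.4(b), applied to $g_i((1-\beta)e_k+\beta e_l)$, gives
$$\|G^+-G^--\phi(\beta)\|_V\le2\varepsilon .$$
Next apply part (c) to $g_i((1-2t)e_{k_0}+te_k+te_l)$, and use (∗) to set $k_0=-$. This gives $\|\phi(2t)-2\phi(t)\|_V\le C\varepsilon$ for $t\le\frac12$. Iterating downward from $t=\frac12$ yields $\|\phi(\beta)\|_V\le2\beta+C\varepsilon$.

Thus $\|g(w)\|_V\le C(\rho+\Lambda^3\varepsilon)$ outside an event of probability at most $2K^{-2}$. Square, take expectations, and use $|g_i|\le1$ on the exceptional event. ∎

**Remark IV.7 (Bias and Adaptivity).** The theorem bounds squared bias as well as variance. Neither $\varepsilon$ nor the good event depends on the operator. The bound therefore holds even if the operator is chosen after the teachers are observed.

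## V. Theoretical Landscape: What the Axioms Force

**Theorem V.1 (Sharp Variance Law).** Under Definition II.1, let $\mathcal R(w)$ be the supremum of $V^{-1}\sum_i\operatorname{Var}g_i(w)$ over all conforming operators. For all $K\ge2$, $V\ge3$ and $w$,
$$\mathcal R(w)\ \lesssim\ \min\big\{1,\ \|w\|^2+(V/K^2)^{2/3}\big\}\ \lesssim\ \mathcal R(w).$$
If $V\ge CK^2\Lambda^6$, then $\mathcal R(w)\ge c$.

*Proof.* The first inequality follows from Theorem IV.6 and $|g_i|\le1$.

The linear pool gives $\mathcal R(w)\ge c\|w\|^2$. This proves the second inequality when $\|w\|^2>\frac12$. It also does so when $V<C_0\Lambda^6\sqrt K$, since then $(V/K^2)^{2/3}\le C\Lambda^4/K$. In the remaining case, combine it with Theorem III.2. For the last assertion, note that $m=1$ in that theorem. ∎

*Scope note.* The lower bound concerns the worst conforming operator, and says nothing about the rules used in practice. Our operator is tailored to the teacher model and inspects even teachers of weight zero, as the axioms permit. The upper bound is proved for Definition II.1 and uses the endpoint atoms. We have not extended it to atomless noise or optimized the logarithms.

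## VI. Comparison to Linear Aggregation

Table I specializes Theorem V.1 to equal weights.

**Table I. Variance relative to one teacher, up to logarithmic factors**

| Number of teachers | Linear pool [1] | Worst conforming operator |
|---|---|---|
| $K\le\sqrt V$ | $1/K$ | $1$ |
| $\sqrt V\le K\le V^2$ | $1/K$ | $V^{2/3}K^{-4/3}$ |
| $K\ge V^2$ | $1/K$ | $1/K$ |

The linear pool reaches relative variance $\delta$ with $1/\delta$ teachers. To guarantee the same from the axioms alone, $\max\{1/\delta,\ \sqrt V\,\delta^{-3/4}\}$ teachers are necessary and sufficient, up to logarithmic factors, once $\delta$ is below a small constant.

## VII. Conclusion

The variance bound of [1] does not extend to its whole axiom class, even for independent, unbiased teachers and operators quadratic in the weights. No vocabulary-free bound for the class can tend to zero with the number of teachers. The axioms do force variance reduction for large panels, and under clipped transfer noise the cost of dropping Assumption L is the additive term $(V/K^2)^{2/3}$, up to logarithmic factors.
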